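\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sl}{\Sigma^{\mathrm{l}}}
\newcommand{\Ss}{\Sigma^{\mathrm{s}}}
\newcommand{\Sd}{\Sigma_{\dagger}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}

\title{Sharp Spectral Bounds and Conjugate Gradient Rates for\\ Vecchia-Inducing-Points Full-Scale Approximations}
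\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vecchia-inducing-points full-scale (VIF) approximations make latent Gaussian process models tractable, provided that the preconditioned conjugate gradient (CG) method converges quickly. The existing guarantees for the two VIF preconditioners, FITC and VIFDU, deteriorate exponentially in the sample size $n$. We remove this exponential dependence for Mat\'ern covariance functions of every smoothness $\nu>0$ on bounded Lipschitz domains of every dimension $d$. With $m$ inducing points, a quasi-uniform design in maximin order, and a sufficiently large fixed number of neighbors, the relative error after $k$ FITC-preconditioned iterations is at most $2\exp(-ck/\sqrt{1+\lambda_{m+k}})$, where $\lambda_j$ are the eigenvalues of the exact covariance matrix. Hence $O(n^{d/(3d+2\nu)})=o(n^{1/3})$ iterations suffice for a fixed tolerance. If the curvature of the log-likelihood is also bounded away from zero, we determine every eigenvalue of the preconditioned matrix up to a constant factor, and the condition number is bounded exactly when $m\gtrsim n^{d/(d+2\nu)}$. We give corresponding rates for the VIFDU preconditioner and for random designs in random order. The proofs rest on a quantitative screening effect that holds up to the boundary of the domain. We also prove an explicit bound for arbitrary covariance functions and show that the condition number can be arbitrarily large without assumptions on the design.
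\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard tool in spatial statistics and machine learning, but exact inference from $n$ observations takes time cubic in $n$. Inducing point methods reduce this cost by a low-rank approximation \citep{qr05}, and Vecchia approximations reduce it by conditioning each variable on a few neighbors \citep{vecchia88,kg21}. The Vecchia-inducing-points full-scale (VIF) approximation of \citet{gfs25} uses both: it takes $m$ inducing points and approximates what they leave unexplained with $m_v$ neighbors per input. For non-Gaussian data, a Laplace approximation then leads to large linear systems. \citet{gfs25} solve them by the conjugate gradient (CG) method with one of two preconditioners, the fully independent training conditional (FITC) preconditioner or the VIF with diagonal update (VIFDU) preconditioner.

These solvers are fast in experiments, but the available theory does not explain why. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the exact covariance matrix. For the FITC preconditioner, Theorem 5.2 of \citet{gfs25} bounds the relative error after $k$ iterations by
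\begin{equation}\label{old}
2\big(1+(\alpha\lambda_{m+1}m_v)^{-n}\big)^{-k},\qquad \alpha>1.
\end{equation}
Their Theorem 5.1, for the VIFDU preconditioner, has a larger quantity in place of $(\alpha\lambda_{m+1}m_v)^n$. As soon as $\alpha\lambda_{m+1}m_v\ge2$, both bounds exceed one for all $k\le n$. The difficulty is that a Vecchia approximation is an autoregression of length $n$, and one has to rule out that it amplifies variance.

In this work, we show that for Mat\'ern covariance functions, regular designs, and every $m_v$ above a constant, \eqref{old} can be replaced by
\begin{equation}\label{new}
2\exp\Big(-\frac{c\,k}{\sqrt{1+\lambda_{m+k}}}\Big),
\end{equation}
where $c>0$ does not depend on $n$, $m$, or $m_v$. The eigenvalue bounds behind \eqref{new} are sharp up to constant factors. We obtain a similar rate for the VIFDU preconditioner. Random designs in random order are covered as well, with $m_v$ of order $\log n$. The main step is to prove that the Vecchia approximation of the residual process has the same eigenvalue decay as the Mat\'ern covariance matrix beyond its first $m$ eigenvalues.

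These results use more assumptions than \eqref{old}. We show that some additional assumption is unavoidable: for a fixed Mat\'ern kernel and fixed $n$, $m$, and $m_v$, nearest-neighbor conditioning can produce an arbitrarily large condition number. For general covariance functions and conditioning sets, we give an explicit bound in terms of a Kullback-Leibler (KL) divergence.

Apart from \citet{gfs25}, the closest earlier result is Theorem 3.1 of \citet{ks24} for Vecchia-Laplace approximations without inducing points. It bounds the CG error through the eigenvalues of the \emph{approximate} covariance matrix, and leaves these eigenvalues unestimated. We use the same reduction and supply the estimate. \citet{gfs24} analyze the FITC preconditioner when the residual is tapered, and \citet{ftu23} and \citet{epperly26} analyze low-rank preconditioners for exact covariance matrices. No autoregression occurs in these settings. \citet{kw26} use a low-rank plus Vecchia approximation as the preconditioner and state CG bounds in terms of its Kaporin condition number. The accuracy results of \citet{sko21} and \citet{kang24} do control the spectrum of a Vecchia approximation, but they use order $\log^dn$ neighbors and require an integer-order operator and a process conditioned to vanish on the boundary. We need none of these three conditions. Bounded conditioning sets on specially constructed graphs are studied by \citet{sz24} for posterior contraction. Our grouping of the inputs by scale follows \citet{sso21}.

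Section \ref{sec:setup} recalls the approximation and the preconditioners. Section \ref{sec:conv} contains the results, and Section \ref{sec:concl} discusses their limits. The proofs are in the appendix.

\section{VIF-Laplace approximations and preconditioners}\label{sec:setup}

\subsection{The VIF approximation}
Let $b(\cdot)$ be a centered GP on $\R^d$ with covariance function $K$, let $s_1,\dots,s_n$ be ordered inputs, and let $\mathcal S^*$ be a set of $m$ inducing points. Write $\Sigma$, $\Sigma_m$, and $\Sigma_{mn}$ for the covariance matrix at the inputs, the one at the inducing points, and the cross-covariance matrix. The low-rank part and the residual covariance matrix are
\[
\Sl=\Sigma_{mn}^\T\Sigma_m^{-1}\Sigma_{mn},\qquad R=\Sigma-\Sl .
\]
Given conditioning sets $N(i)\subseteq\{1,\dots,i-1\}$ of size at most $m_v$, define a unit lower triangular matrix $B$ and a diagonal matrix $D$ by
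\[
B_{iN(i)}=-R_{iN(i)}R_{N(i)}^{-1},\qquad D_i=R_{ii}-R_{iN(i)}R_{N(i)}^{-1}R_{N(i)i},
\]
where all other off-diagonal entries of $B$ are zero. The VIF approximation of $\Sigma$ is
\[
\Sd=\Sl+\Ss,\qquad \Ss=B^{-1}DB^{-\T}.
\]

\subsection{Preconditioners}
Let $W$ be the diagonal negative Hessian of the log-likelihood. The Laplace approximation requires the solution of systems $Au^*=v$. \citet{gfs25} use two equivalent forms, each with its own preconditioner $P$:
\begin{align}
\text{VIFDU:}&& A&=\Sd^{-1}+W, & P&=\Sd^{-1}+B^\T WB,\label{vifdu}\\
\text{FITC:}&& A&=\Sd+W^{-1}, & P&=\Sl+\diag(R)+W^{-1}.\label{fitc}
\end{align}
In both cases, one CG iteration costs $O(n(m+m_v))$ operations. We denote the eigenvalues of $P^{-1}A$ by $\mu_1\ge\dots\ge\mu_n$. For the iterates $u_k$ of the preconditioned CG method in exact arithmetic, we set
\[
\err_k=\frac{\|u^*-u_k\|_A}{\|u^*-u_0\|_A},\qquad \|u\|_A^2=u^\T Au .
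\]
All bounds below hold for every $v$ and every $u_0\ne u^*$. We write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, with $\lambda_j(\cdot)=0$ for $j>n$, and $\lambda_j=\lambda_j(\Sigma)$.

\section{Convergence analysis}\label{sec:conv}

The fill distance of a subset of a domain $\Omega$ is the largest distance from a point of $\Omega$ to that subset. We work under the following assumptions.

\begin{assumption}\label{a1}
We have $1\le m\le n$, $K(s,s)=\sigma_1^2$, and $0<W_{ii}\le w$. The joint covariance matrix at the inputs and the inducing points is positive definite.
\end{assumption}

\begin{assumption}\label{a2}
$K$ is a Mat\'ern covariance function of smoothness $\nu>0$, that is, its spectral density is proportional to $(\varkappa^2+|\xi|^2)^{-\tau}$ with $\varkappa>0$ and $\tau=\nu+d/2$. All points lie in the closure $\Omega$ of a bounded Lipschitz domain of diameter at most one.
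\end{assumption}

\begin{assumption}\label{a3}
There are $a\ge1$ and $1\le\beta\le\min\{1+\log n,\,n/m\}$ such that, with
\[
h_i=(m+i/\beta)^{-1/d},\qquad i=1,\dots,n,
\]
the set $\mathcal S^*\cup\{s_1,\dots,s_{i-1}\}$ has fill distance at most $ah_i$, and every ball of radius $h_i$ contains at most $a\beta$ of the points $s_1,\dots,s_i$.
\end{assumption}

\begin{assumption}\label{a4}
For every $i$, either $N(i)=\{1,\dots,i-1\}$, or $|N(i)|\ge m_0\beta$ and $|s_j-s_i|\le a|s_l-s_i|$ for all $j\in N(i)$ and all $l<i$ outside $N(i)$. Here $m_0$ is a sufficiently large constant that depends only on $K$, $\Omega$, and $a$.
\end{assumption}

A Bernoulli likelihood with a logit link satisfies the condition on $W$ with $w=1/4$. Mat\'ern kernels with a separate length scale for each coordinate, and larger domains, reduce to Assumption \ref{a2} by a linear change of coordinates. Assumption \ref{a4} holds for the $m_v\ge m_0\beta$ nearest neighbors in any fixed norm. Assumption \ref{a3} covers the two usual orderings. Recall that a maximin ordering always selects next an input that is farthest from the points already selected.

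\begin{proposition}\label{prop:design}
Suppose that $\mathcal S^*$ has fill distance $O(m^{-1/d})$. Assumption \ref{a3} holds with $a$ independent of $n$ and $m$ in each of the following cases.
\begin{enumerate}
\item[(i)] The inputs have fill distance $O(n^{-1/d})$ and mutual distances $\gtrsim n^{-1/d}$, the ordering is maximin, and $\beta=1$.
\item[(ii)] As in (i), but the inputs also have distance $\gtrsim n^{-1/d}$ from $\mathcal S^*$, and the maximin ordering treats $\mathcal S^*$ as already selected. In this case we also have
\begin{equation}\label{sep}
\operatorname{dist}\big(s_i,\mathcal S^*\cup\{s_1,\dots,s_{i-1}\}\big)\ge h_i/a\qquad\text{for all } i.
\end{equation}
\item[(iii)] The inputs are drawn independently from a density on $\Omega$ that is bounded away from zero and infinity, they are kept in the order drawn, and $\beta=1+\log n\le n/m$. Here the conclusion holds with probability at least $1-1/n$.
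\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:prelim}. From now on, $c$ and $C$ denote positive constants that depend only on $K$, $\Omega$, $a$, and $w$, and that may change between occurrences. When a lower bound $W_{ii}\ge w_->0$ is assumed, the constants $c'$ and $C'$ may also depend on $w_-$. To interpret the theorems, note that by Lemma \ref{lem:eig},
\begin{equation}\label{power}
c\,(1+nj^{-1-2\nu/d})\le 1+\lambda_j\le C\,(1+nj^{-1-2\nu/d}),\qquad j\ge1 .
\end{equation}

\subsection{Mat\'ern covariance functions}

We begin with the system \eqref{vifdu}.

\begin{theorem}\label{thm:vifdu}
\textbf{CG rate for the VIFDU preconditioner}

Let Assumptions \ref{a1}--\ref{a4} hold, and let $q$ be the smallest distance from an input to another input or to an inducing point.
\begin{enumerate}
\item[(i)] We have $\mu_j\le C(1+\lambda_{\lceil j/\beta\rceil})$ for all $j$, and at most $m$ eigenvalues are smaller than $(1+w\sigma_1^2)^{-1}$. For $k\ge1$,
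\[
\err_{m+k}\le 2\,(Cn^3q^{-2\nu})^m\exp\Big(-\frac{c\,k}{\sqrt{1+\lambda_{\lceil k/\beta\rceil}}}\Big).
\]
\item[(ii)] Suppose in addition that $\beta=1$, that \eqref{sep} holds, and that $W_{ii}\ge w_-$. Then
\[
\frac{c'}{\log(2n/m)}\le\mu_j\le C'\min\{n/m,\,1+\lambda_j\}
\]
for all $j$, and $\mu_j\ge c'(1+\lambda_{m+j})$ for $j\le n-m$. For $k\ge1$,
\[
\err_k\le2\exp\Big(-\frac{c'\,k}{\sqrt{\log(2n/m)\,\min\{n/m,\,1+\lambda_k\}}}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cg}. \citet{gfs25} point out that their bound leaves the effect of $m$ on this preconditioner unclear. In part (ii), the condition number is at most $C'(n/m)\log(2n/m)$, whereas $\lambda_1$ has order $n$. The guarantee therefore improves almost in proportion to $m$. For the system \eqref{fitc}, we can describe the whole spectrum.

\begin{theorem}\label{thm:fitc}
\textbf{CG rate and spectrum for the FITC preconditioner}

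Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(i)] We have $(1+w\sigma_1^2)^{-1}\le\mu_j\le C(1+\lambda_{m+\lceil j/\beta\rceil})$ for all $j$. For $k\ge1$,
\[
\err_k\le2\exp\Big(-\frac{c\,k}{\sqrt{1+\lambda_{m+\lceil k/\beta\rceil}}}\Big).
\]
\item[(ii)] Suppose in addition that $W_{ii}\ge w_-$. Then $\mu_j\ge c'(1+\lambda_{m+j})$ for $j\le m$, and for all $j\le n$ if $\beta=1$. For every $\beta$, the condition number satisfies
\[
c'(1+\lambda_{m+1})\le\mu_1/\mu_n\le C(1+\lambda_{m+1}).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cg}. For $\beta=1$, part (i) is \eqref{new}. Unlike \eqref{old}, the bound does not deteriorate when more neighbors are used. By part (ii) and \eqref{power}, the condition number stays bounded if and only if $m\gtrsim n^{d/(d+2\nu)}$.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a4} hold, let $0<\varepsilon<1$, and set $L=\log(2/\varepsilon)$. With the FITC preconditioner, $\err_k\le\varepsilon$ whenever
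\[
k\ge C\Big(L+\min\big\{L\sqrt{n\,m^{-1-2\nu/d}},\ \beta\,(nL^2)^{d/(3d+2\nu)}\big\}\Big).
\]
With the VIFDU preconditioner, $\err_k\le\varepsilon$ whenever $k\ge C\big(\bar L+\beta(n\bar L^2)^{d/(3d+2\nu)}\big)$, where $\bar L=L+m\log(2n/q)$.
\end{corollary}

\begin{proof}
Insert \eqref{power} into part (i) of each theorem and solve for $k$.
\end{proof}

For fixed $m$ and $\varepsilon$ and for $m_v=O(\beta)$, a FITC-preconditioned solve thus takes $o(n^{4/3})$ operations in every fixed dimension. For comparison, \citet{gfs25} put the cost of a sparse Cholesky factorization at about $n^{3/2}$ for $d=2$ and at $n^2$ or more in higher dimensions.

\subsection{General covariance functions and designs}

The next bound holds for every covariance function, ordering, and choice of conditioning sets. Its proof uses the trace and determinant argument that underlies the condition number of \citet{kaporin94}; see also \citet{kw26}.

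\begin{proposition}\label{prop:general}
Let Assumption \ref{a1} hold, and let $\Gamma=\log\det\Ss-\log\det R$, which equals $2\,\mathrm{KL}\big(\mathcal N(0,R)\,\|\,\mathcal N(0,\Ss)\big)$. With the FITC preconditioner, for $k\ge1$,
\[
\err_k\le2\exp\bigg(-\frac{k}{\sqrt{(1+w\sigma_1^2)\big(1+w\,e^{1+4\Gamma/k}\,\lambda_{\lceil k/4\rceil}(R)\big)}}\bigg).
\]
\end{proposition}

Since $R\preceq\Sigma$, one may replace $\lambda_{\lceil k/4\rceil}(R)$ by $\lambda_{\lceil k/4\rceil}$. Once $k\ge\Gamma$, the error of the Vecchia approximation affects the exponent only by a constant factor. In contrast, the condition number admits no bound in terms of $K$, $\Omega$, $n$, $m$, and $m_v$ alone.

\begin{proposition}\label{prop:counter}
Let Assumption \ref{a2} hold with $d\ge2$ and $\nu>2$. Fix any inducing points, any $m_v\ge3$, $n=2m_v+1$, and $W=\Id/4$. There are ordered sets of inputs for which, with conditioning on the $m_v$ nearest neighbors, both $\lambda_1(\Ss)$ and the FITC condition number $\mu_1/\mu_n$ are arbitrarily large, although $\lambda_1\le n\sigma_1^2$.
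\end{proposition}

Both propositions are proved in Appendix \ref{app:general}. The second one shows that Assumption \ref{a3} cannot simply be dropped from Theorem \ref{thm:fitc}. It does not contradict \eqref{old}, because the number $\alpha$ in the proof of that bound depends on the entries of $B^\T D^{-1}B$.

\section{Conclusion}\label{sec:concl}

For Mat\'ern models on regular or random designs, we have replaced the exponential convergence bounds for VIF-Laplace approximations by rates governed by the eigenvalues of the exact covariance matrix. Several limitations remain. Our lower bounds concern the spectrum and not the number of iterations. The constants, including $m_0$, are not explicit and depend on the dimension, and rounding errors are not considered. Finally, \citet{gfs25} select neighbors by the correlation of the residual process. Proposition \ref{prop:general} applies to this rule, and Theorems \ref{thm:vifdu} and \ref{thm:fitc} apply whenever the selected sets satisfy Assumption \ref{a4}, but we have not shown that they always do.

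\appendix
\section*{Appendix}

\section{Preliminaries on Sobolev spaces and designs}\label{app:prelim}

Under Assumption \ref{a2}, the reproducing kernel Hilbert space $\HH$ of $K$ is $H^\tau(\R^d)$ with an equivalent norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $|f|_\tau^2=\int|\xi|^{2\tau}|\hat f(\xi)|^2d\xi$ and $\mathbf f=(f(s_1),\dots,f(s_n))^\T$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|_\op$, and $\|\cdot\|_{S_p}$ is the Schatten $p$-norm. Let $\mathcal Q_t$ be the set of cubes that meet $\Omega$ in a grid of side $t$. We use five standard facts.

\medskip\noindent
\textbf{(F1) Extension.} For $\Omega$ and each dilate $\Omega/r$, $0<r\le1$, there is a linear operator $\E$ such that $\E f$ depends only on the restriction of $f$ to that domain and agrees with $f$ there. It is bounded on $H^\sigma(\R^d)$ for $0\le\sigma\le\tau+1$, uniformly in $r$. This follows by interpolation from \citet[Chapter VI, Theorem 5]{stein70}, since the constants of a minimally smooth domain remain valid under an expanding dilation.

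\medskip\noindent
\textbf{(F2) Bump functions.} Fix $\chi\in C_c^\infty$. If $0<t\le1$ and the terms of $f=\sum_jx_j\chi((\cdot-y_j)/t)$ have disjoint supports, then $\|f\|+t^{-\tau}\|f\|_{L_2}\le Ct^{-\nu}|x|$. The corresponding bound is immediate for integer Sobolev orders, and the general case follows by interpolation.

\medskip\noindent
\textbf{(F3) Localization.} Fix $\chi\in C_c^\infty$ and $0<t\le1$. Let $\chi_Q=\chi((\cdot-y_Q)/t)$, where $y_Q$ is the center of $Q\in\mathcal Q_t$. Then $\sum_Q\|\chi_Qf\|^2\le C(\|f\|^2+t^{-2\tau}\|f\|_{L_2}^2)$. Indeed, by scaling, multiplication by $\sum_Q\pm\chi_Q$ is bounded uniformly in $t$ and in the signs for the squared norm $\int(t^{-2}+|\xi|^2)^\tau|\hat f|^2$. Averaging over independent random signs gives the claim.

\medskip\noindent
\textbf{(F4) Triangular truncation.} The map that takes a matrix to its strictly lower triangular part is bounded in $\|\cdot\|_{S_p}$ for $1<p<\infty$, with a constant that depends only on $p$. This is Macaev's theorem; see \citet[Chapter III]{gk70}.

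\medskip\noindent
\textbf{(F5) Interpolation points.} There is $c_0\in(0,d^{-1/2})$ with the following property. If $x\in\Omega$, $0<t\le1$, and $X\subset\Omega$ has fill distance at most $c_0t$, then $X$ has a subset in the ball of radius $t$ around $x$ that is unisolvent for the polynomials of degree less than $\tau$, with Lagrange polynomials bounded by $C$ on that ball. To see this, note that the ball contains a ball of radius $ct$ inside $\Omega$. Place a scaled copy of a fixed unisolvent set there, and move each of its points to the nearest point of $X$.

\medskip
By a covering argument, Assumption \ref{a3} shows that a ball of radius $t$ contains at most $C\beta(1+t/h_i)^d$ of the points $s_1,\dots,s_i$. Since $\beta h_n^{-d}=m\beta+n\le2n$, we obtain
\begin{equation}\label{count}
\beta\le2nh_n^d,\qquad \#\{i:s_i\in Q\}\le C(\beta+nt^d)\quad\text{for }Q\in\mathcal Q_t .
\end{equation}
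The next lemma is a form of the zeros lemma of \citet{nww05}.

\begin{lemma}\label{lem:zeros}
\textbf{Functions with many zeros}

Let Assumption \ref{a2} hold, and let $f\in\HH$ vanish on a subset of $\Omega$ with fill distance at most $h$. Then
\[
\sup_\Omega|f|\le Ch^\nu\|f\|,\qquad \|f\|_{L_2(\Omega)}\le Ch^\tau\|f\| .
\]
For $h\le c_0$, the norm $\|f\|$ may be replaced by $|f|_\tau$. Under Assumption \ref{a3}, we also have $|\mathbf f|^2\le C(\beta+nh^d)h^{2\nu}\|f\|^2$.
\end{lemma}

\begin{proof}
For $h>c_0$, the claims follow from the Sobolev embedding. Otherwise, each $Q\in\mathcal Q_h$ lies in a ball $U_Q$ of radius $h/c_0$ centered in $\Omega$. By (F5), $f$ vanishes on a set in $U_Q$ with uniformly bounded Lagrange polynomials. The Bramble-Hilbert lemma, which also holds for fractional orders \citep{ds80}, and the Sobolev embedding then give $\sup_Q|f|\le Ch^\nu|f|_{H^\tau(U_Q)}$. The balls $U_Q$ have bounded overlap, so $\sum_Q\sup_Qf^2\le Ch^{2\nu}|f|_\tau^2$. Together with \eqref{count}, this implies all claims.
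\end{proof}

\begin{lemma}\label{lem:eig}
\textbf{Eigenvalues of $\Sigma$}

Under Assumptions \ref{a1}--\ref{a3}, there is $c_1\in(0,1]$ such that $\lambda_j\le Cnj^{-2\tau/d}$ for $j\le n/\beta$ and $\lambda_j\ge cnj^{-2\tau/d}$ for $j\le c_1n/\beta$. Moreover, \eqref{power} holds.
\end{lemma}

\begin{proof}
The map $f\mapsto\mathbf f$ from $\HH$ to $\R^n$ has singular values $\sqrt{\lambda_j}$. We have $\lambda_1\le n\sigma_1^2$. For $j\ge2$, choose fewer than $j$ points of $\Omega$ with fill distance at most $Cj^{-1/d}$. Lemma \ref{lem:zeros}, applied to the functions that vanish at these points, gives the upper bound.

Let $\beta/n\le t^d\le1$. There are at most $Ct^{-d}$ cubes in $\mathcal Q_t$, and each contains at most $Cnt^d$ inputs. Hence at least $c_1t^{-d}$ cubes with disjoint concentric doubles contain at least $cnt^d$ inputs each. Take bump functions that equal one on these cubes and are supported in their doubles. By (F2), every $f$ in their span satisfies $|\mathbf f|^2\ge cnt^{2\tau}\|f\|^2$. The choice $t^d=c_1/j$ gives the lower bound.

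Finally, $2\tau/d=1+2\nu/d$, and $n(n/\beta)^{-2\tau/d}\le C$ because $\beta\le1+\log n$. So both $\lambda_j$ and $nj^{-2\tau/d}$ are bounded for $j>c_1n/\beta$, and \eqref{power} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
In this proof, constants depend on those in the hypotheses. In case (i), let $l_i$ be the distance from $s_i$ to the points selected before it, for $i\ge2$. The points $s_1,\dots,s_i$ are $l_i$-separated, so $l_i\le Ci^{-1/d}$. The closed balls of radius $l_i\gtrsim n^{-1/d}$ around the earlier points cover all inputs, so $n\le Cinl_i^d$. Thus $l_i\asymp i^{-1/d}\ge h_i$, which gives the counting condition. The earlier inputs have fill distance at most $l_i+Cn^{-1/d}\le Ci^{-1/d}$. Since $\min\{m^{-1/d},(\beta/i)^{1/d}\}\le2h_i$, the fill distance condition follows. In case (ii), the same argument gives $l_i\le C\min\{m^{-1/d},i^{-1/d}\}$ and $n\le C(m+i)nl_i^d$, so $l_i\asymp h_i$.

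In case (iii), take for each $i$ an $h_i$-net of $\Omega$ with $O(n)$ points. The ball of radius $2h_i$ around a net point contains in expectation at most $C\beta$ of $s_1,\dots,s_i$. By Chernoff's bound, it contains more than $M\beta$ of them with probability at most $e^{-cM\beta}$ for large $M$. The ball of radius $(M\beta/i)^{1/d}$ around a net point, if this radius is below one, misses $s_1,\dots,s_{i-1}$ with probability at most $e^{-cM\beta}$. For a large constant $M$, a union bound over these $O(n^2)$ events completes the proof.
\end{proof}

\section{A screening estimate up to the boundary}

\begin{lemma}\label{lem:screen}
\textbf{Total loss from local conditioning}

Let Assumption \ref{a2} hold. There are $\gamma,\delta_0,C>0$, depending only on $K$ and $\Omega$, with the following property. For distinct points $x_1,\dots,x_N\in\Omega$ and $0<t\le1$, set
\[
v_i=\Var\big(b(x_i)\mid b(x_j):j<i\big),\qquad v_i(t)=\Var\big(b(x_i)\mid b(x_j):j<i,\ |x_j-x_i|<t\big).
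\]
Let $I$ be a set of indices such that $\{x_i:i\in I\}$ has diameter at most $t$ and $\{x_j:j<\min I\}$ has fill distance at most $\delta t$, where $\delta\le\delta_0$. Then
\[
\sum_{i\in I}\Big(\frac{v_i(t)}{v_i}-1\Big)\le C\delta^{2\gamma}.
\]
\end{lemma}

The bound does not depend on the size of $I$. To prove it, we multiply the exact kriging weights by a smooth cutoff. The total loss is then governed by the strictly triangular part of a multiplication operator, which we estimate in Schatten norms.

\begin{proof}
\emph{Step 0: normalization.} Let $r=t/4$. After splitting $I$ into a bounded number of subsets and translating, we may assume that $0\in\Omega$ and $|x_i|\le r$ for $i\in I$. Dilate by $1/r$, keeping the names of the points, and let $U_R$ be the open ball of radius $R$ around $0$. The domain is now $\Omega'=\Omega/r$, and the points before $\min I$ have fill distance at most $4\delta$ in $\Omega'$. For $i\in I$, we have $x_i\in\overline U_1$, and $v_i(t)$ conditions on all earlier points in $U_3$. Up to a constant factor, which cancels in $v_i(t)/v_i$, the dilated process $Z$ has spectral density $(\varkappa^2r^2+|\xi|^2)^{-\tau}$.

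Fix an even function $\omega\in C_c^\infty(U_1)$ with $\omega\ge0$ and $\omega(0)>0$, and let
\[
\Lambda(\xi)=\big(\varkappa^2r^2+|\xi|^2+\omega(\xi)\big)^{1/2}.
\]
Uniformly in $r$, we have $\Lambda(\xi)\asymp1+|\xi|$ and $|\partial^\alpha\Lambda(\xi)|\le C_\alpha(1+|\xi|)^{1-|\alpha|}$. All constants below are therefore independent of $r$. We also write $\Lambda$ for the Fourier multiplier, and $\|f\|_\sigma=\|\Lambda^\sigma f\|_{L_2}$. In distribution, $Z=Z_0+Z_1$ with independent summands, where $Z_0$ has spectral density $\Lambda^{-2\tau}$ and $Z_1$ has a spectral density that is supported in $U_1$ and bounded by $|\xi|^{-2\tau}$.

We normalize the process so that the covariance function $K_0$ of $Z_0$ is the reproducing kernel of $\HH_0=(H^\tau,\|\cdot\|_\tau)$. Let $e_1^0,\dots,e_N^0$ be the Gram-Schmidt orthonormalization of the functions $K_0(\cdot,x_i)$, and define $V:\HH_0\to\R^N$ by $(Vf)_i=\langle e_i^0,f\rangle_\tau$. Then $VV^*=\Id$, and
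\begin{equation}\label{Vdef}
(Vf)_i=\sum_{j\le i}c_{ij}f(x_j),\qquad c_{ii}^{-2}=\Var\big(Z_0(x_i)\mid Z_0(x_j):j<i\big)\le v_i .
\end{equation}
This formula defines $Vf$ for any function $f$, and $VZ_0$ is a standard normal vector. Let $\Pi$ be the projection onto the coordinates in $I$.

\medskip\noindent
\emph{Step 1: smooth functions have small coordinates in $I$.} We show that, for some $\gamma\in(0,1/2)$,
\begin{equation}\label{step1}
|\Pi Vf|\le C\delta^\gamma\|f\|_{\tau+1/2}.
\end{equation}
By duality, it suffices to prove $\|u\|_{\tau-\gamma}\le C\delta^\gamma\|u\|_\tau$ for $u\in\operatorname{span}\{e_i^0:i\in I\}$. We combine a device of \citet{kst78} with the perturbation argument of \citet{sneiberg74}.

Let $\E$ be the extension operator for $\Omega'$, let $\E^*$ be its adjoint in $\HH_0$, and set $F=\Id+\E-\E^*$. The inner product $\langle u,f\rangle_\tau$ depends only on values of $f$ in $\Omega'$. Hence $\E^*u=u$ and $Fu=\E u$. Since $\E-\E^*$ is skew-adjoint, $\|Ff\|_\tau\ge\|f\|_\tau$ for all $f$. By (F1), duality, and $\tau>1/2$, the operator $F$ is bounded on $H^\sigma$ for $|\sigma-\tau|\le1/2$.

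The operators $F_z=\Lambda^{-z}F\Lambda^z$ on the complexification of $\HH_0$ are therefore uniformly bounded for complex $|z|\le1/2$. They are analytic in $z$, as one sees by testing against band-limited functions. Schwarz's lemma gives $\|F_z-F\|_\op\le C|z|$. Fix $\gamma\in(0,1/2)$ with $C\gamma\le1/2$. Applying $F_\gamma$ to $\Lambda^{-\gamma}u$ and using H\"older's inequality yields
\[
\|u\|_{\tau-\gamma}\le2\|\E u\|_{\tau-\gamma}\le2\|\E u\|_0^{\gamma/\tau}\|\E u\|_\tau^{1-\gamma/\tau}\le C\|u\|_{L_2(\Omega')}^{\gamma/\tau}\|u\|_\tau^{1-\gamma/\tau}.
\]
The function $u$ vanishes at all points before $\min I$. The version of Lemma \ref{lem:zeros} with $|\cdot|_\tau$ is invariant under dilation, so $\|u\|_{L_2(\Omega')}\le C\delta^\tau\|u\|_\tau$ if we set $\delta_0=c_0/4$. This proves \eqref{step1}.

\medskip\noindent
\emph{Step 2: multiplication is almost self-adjoint.} For a fixed real $g\in C_c^\infty$, let $M_g$ be multiplication by $g$ on $\HH_0$. Its adjoint is $M_g^*=\Lambda^{-2\tau}M_g\Lambda^{2\tau}$. Set $C_g=M_g-M_g^*$ and $J=d+1$. We claim that
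\begin{equation}\label{step2}
\|\Lambda^{1/2}C_g\|_{S_{2J}}\le C,\qquad \|\Lambda^{1/2}M_\chi C_g\|_{S_2}\le C,
\end{equation}
where in the second bound $\chi\in C_c^\infty$ is fixed and $g=1$ on a neighborhood of its support.

Transfer the operators to $L_2$ by the unitary map $\Lambda^\tau$. In Fourier variables, the kernel of $\Lambda^{1/2}C_g$ is a constant times
\[
\Lambda(\xi)^{1/2}\,\hat g(\xi-\eta)\Big[\frac{\Lambda(\xi)^\tau}{\Lambda(\eta)^\tau}-\frac{\Lambda(\eta)^\tau}{\Lambda(\xi)^\tau}\Big].
\]
The bracket is at most $C(1+|\xi-\eta|)^{\tau+1}/\Lambda(\xi)$ in absolute value. For $|\xi-\eta|\le c\Lambda(\xi)$, this follows from the mean value theorem. Otherwise it follows from Peetre's inequality $(\Lambda(\xi)/\Lambda(\eta))^{\pm1}\le C(1+|\xi-\eta|)$. The kernel is thus bounded by $C_M\Lambda(\xi)^{-1/2}(1+|\xi-\eta|)^{-M}$ for every $M$. By Peetre's inequality again, a product of $J$ factors that alternate between this operator and its adjoint has a kernel bounded by $C_M\Lambda(\xi)^{-J/2}(1+|\xi-\eta|)^{-M}$. This is square integrable because $J>d$. The squared $S_2$-norm of the product equals $\|\Lambda^{1/2}C_g\|_{S_{2J}}^{2J}$, which proves the first bound.

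For the second bound, $\chi g=\chi$ gives $M_\chi C_g=M_\chi\Lambda^{-2\tau}M_{1-g}\Lambda^{2\tau}$. The transferred operator is
\[
\Lambda^{\tau+1/2}\big(M_\chi\Lambda^{-2\tau}M_{1-g}\big)\Lambda^\tau,
\]
and its middle factor has the kernel $\chi(x)K_0(x,y)(1-g(y))$. Integration by parts in the Fourier integral of $\Lambda^{-2\tau}$ shows that, away from the diagonal, $K_0$ is smooth and all its derivatives decay faster than any power of $|x-y|$. The supports of $\chi$ and $1-g$ have positive distance. So this kernel is a Schwartz function on $\R^{2d}$ with uniformly bounded seminorms, and the second bound follows.

\medskip\noindent
\emph{Step 3: from $S_{2J}$ to $S_2$.} By \eqref{Vdef},
\[
VM_g=T_gV,\qquad T_g=\diag(g(x_i))+N_g,
\]
with a strictly lower triangular matrix $N_g$. Since $T_g=VM_gV^*$, we have $N_g-N_g^\T=VC_gV^*$. Thus $\Pi N_g$ is the strictly lower triangular part of $\Pi VC_gV^*$, and (F4) gives
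\begin{equation}\label{tri}
\|\Pi N_g\|_{S_p}\le C_p\|\Pi VC_g\|_{S_p},\qquad 1<p<\infty .
\end{equation}
Fix $g_1,\dots,g_J\in C_c^\infty(U_3)$ such that $g_1=1$ on $\overline U_1$ and $g_{j+1}=1$ on a neighborhood of the support of $g_j$. We prove by induction that
\begin{equation}\label{step3}
\|\Pi N_{g_j}\|_{S_{2J/j}}\le C\delta^\gamma,\qquad j=1,\dots,J.
\end{equation}
Inequality \eqref{step1} says that $\|\Pi V\Lambda^{-1/2}\|_\op\le C\delta^\gamma$. The case $j=1$ thus follows from \eqref{tri} and \eqref{step2}. For the induction step, let $\chi=g_j$ and $g=g_{j+1}$. Since $\chi(x_i)=1$ for $i\in I$, we have $\Pi V=\Pi VM_\chi-\Pi N_\chi V$. Therefore
\[
\Pi VC_g=(\Pi V\Lambda^{-1/2})(\Lambda^{1/2}M_\chi C_g)-(\Pi N_\chi)VC_g .
\]
Let $p=2J/(j+1)\ge2$. By \eqref{step2}, the first term has $S_2$-norm, and hence $S_p$-norm, at most $C\delta^\gamma$. By H\"older's inequality, the second term has $S_p$-norm at most $\|\Pi N_\chi\|_{S_{2J/j}}\|C_g\|_{S_{2J}}\le C\delta^\gamma$. Now \eqref{tri} completes the induction.

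\medskip\noindent
\emph{Step 4: local predictors.} Let $g=g_J$. By (F5), choose interpolation points in $\overline U_1$ among the points before $\min I$. Let $\mathcal I$ be the interpolation operator at these points onto the polynomials of degree less than $\tau$. Consider the random vector
\[
Y=V\big(g\,(Z-\mathcal IZ)\big).
\]
For $i\in I$, the variable $Y_i/c_{ii}$ is $Z(x_i)$ minus a linear combination of values of $Z$ at earlier points in $U_3$. With \eqref{Vdef}, this gives $v_i(t)/v_i\le\Var Y_i$. Setting $\eta=VZ_0$ and $\zeta=g(Z_1-\mathcal IZ_1)-g\,\mathcal IZ_0$, we can write
\[
Y_i=\eta_i+(N_g\eta)_i+(V\zeta)_i,\qquad i\in I.
\]
The last two terms depend only on $Z_1$ and on the values $Z_0(x_j)$ with $j<i$. They are therefore independent of $\eta_i$. By \eqref{step3} with $j=J$ and by \eqref{step1},
\[
\sum_{i\in I}(\Var Y_i-1)\le2\|\Pi N_g\|_{S_2}^2+2\,\mathbb E|\Pi V\zeta|^2\le C\delta^{2\gamma}\big(1+\mathbb E\|\zeta\|_{\tau+1/2}^2\big).
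\]
It remains to bound the last expectation. The term $g\,\mathcal IZ_0$ contributes at most $C$, since $Z_0$ has bounded variance. The process $Z_1$ has smooth paths, and for $|\alpha|\ge\tau$,
\[
\Var\partial^\alpha Z_1(x)\le C\int_{U_1}|\xi|^{2|\alpha|-2\tau}d\xi\le C .
\]
The Bramble-Hilbert lemma bounds the $H^{\lceil\tau\rceil+1}(U_3)$-norm of $Z_1-\mathcal IZ_1$ by the $L_2(U_3)$-norms of the derivatives of $Z_1$ of orders $\lceil\tau\rceil$ and $\lceil\tau\rceil+1$. Hence $\mathbb E\|\zeta\|_{\tau+1/2}^2\le C$.
\end{proof}

\section{Spectrum of the residual process Vecchia approximation}

Assumptions \ref{a1}--\ref{a4} hold throughout this section. For $J\subseteq\{1,\dots,i-1\}$, let $\psi_i(J)\in\HH$ be the component of $K(\cdot,s_i)$ orthogonal to all $K(\cdot,s)$ with $s\in\mathcal S^*\cup\{s_j:j\in J\}$. Its squared norm is the conditional variance of $b(s_i)$ given the values at these points. Define
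\[
\Delta_i=\|\psi_i(\{1,\dots,i-1\})\|^2,\qquad e_i=\Delta_i^{-1/2}\psi_i(\{1,\dots,i-1\}),\qquad \phi_i=\Delta_i^{-1/2}\psi_i(N(i))-e_i .
\]
The functions $e_i$ are orthonormal, and $e_i$ vanishes on $\mathcal S^*\cup\{s_1,\dots,s_{i-1}\}$. Moreover, $e_i(s_i)=\Delta_i^{1/2}$, $\phi_i\in\operatorname{span}\{e_j:j<i\}$, and $D_i/\Delta_i=1+\|\phi_i\|^2$. The functions $\psi_i(\emptyset)$ have Gram matrix $R$, so $\psi_i(N(i))=\sum_jB_{ij}\psi_j(\emptyset)$. Consequently,
\begin{equation}\label{Bf}
(B\mathbf f)_i=\langle\psi_i(N(i)),f\rangle=\Delta_i^{1/2}\langle e_i+\phi_i,f\rangle\qquad\text{if } f\in\HH \text{ vanishes on }\mathcal S^*.
\end{equation}
Define matrices by $H_{ij}=e_j(s_i)$, $\Phi_{ij}=\langle\phi_i,e_j\rangle$, $\Delta=\diag(\Delta_i)$, and $G=B^{-1}\Delta^{1/2}$. Applying \eqref{Bf} to $f=e_j$ gives $BH=\Delta^{1/2}(\Id+\Phi)$. Thus
\begin{equation}\label{G}
G=H-G\Phi,\qquad \Ss=G\diag(D_i/\Delta_i)\,G^\T .
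\end{equation}
We group the indices into levels $I_k=\{i:2^{-k-1}<h_i\le2^{-k}\}$, $k\ge0$. In this section, $k$ and $\ell$ denote levels. Let $G_k$ and $H_k$ consist of the columns in $I_k$, and let $\Phi_{k\ell}$ be the block of $\Phi$ with rows $I_k$ and columns $I_\ell$. This block is zero for $k<\ell$.

If $N(i)\ne\{1,\dots,i-1\}$, let $r_i$ be the distance from $s_i$ to the nearest earlier input outside $N(i)$. By Assumption \ref{a4}, at least $m_0\beta$ earlier inputs lie within distance $ar_i$ of $s_i$. Hence $m_0\le C(1+ar_i/h_i)^d$. Given any constant $\rho$, we can therefore choose $m_0$ so that
\begin{equation}\label{rho}
r_i\ge\rho h_i .
\end{equation}
We take $\rho\ge\max\{4,4a/\delta_0\}$ and increase it below. The constant in the next lemma does not depend on $\rho$.

\begin{lemma}\label{lem:level}
\textbf{Error of the Vecchia coefficients on one level}

We have $\|\phi_i\|\le C\rho^{-\gamma}$ for all $i$. If $0\le\ell\le k$ and $f\in\HH$ vanishes on $\mathcal S^*$, then
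\[
\Big(\sum_{i\in I_k}\langle\phi_i,f\rangle^2\Big)^{1/2}\le C\rho^{-\gamma}\,2^{(k-\ell)d/2}\big(\|f\|+2^{\ell\tau}\|f\|_{L_2(\Omega)}\big).
\]
\end{lemma}

\begin{proof}
Indices with $N(i)=\{1,\dots,i-1\}$ have $\phi_i=0$ and can be omitted. For the other $i\in I_k$, let $J_i(t)=N(i)\cup\{j<i:|s_j-s_i|<t\}$. Then $J_i(t)=N(i)$ for $t\le r_i$, and $J_i(2)=\{1,\dots,i-1\}$. We obtain the finite telescoping sum
\[
\phi_i=\sum_{t\in\{1,\frac12,\frac14,\dots\}}\phi_{i,t},\qquad \phi_{i,t}=\Delta_i^{-1/2}\big(\psi_i(J_i(t))-\psi_i(J_i(2t))\big).
\]
A term can be nonzero only if $2t>r_i$, which by \eqref{rho} implies $t>\rho2^{-k-2}$. In that case, $\phi_{i,t}$ is a linear combination of functions $K(\cdot,s)$, where $s$ is an inducing point or an input within distance $2at$ of $s_i$.

Fix $t>\rho2^{-k-2}$. Apply Lemma \ref{lem:screen} to the sequence of the inducing points followed by the inputs, with $\delta=a2^{-k}/t\le\delta_0$. For the point $s_i$, the full conditional variance in that lemma is $\Delta_i$, and the local one is at least $\|\psi_i(J_i(t))\|^2$. By Pythagoras' theorem, $\|\phi_{i,t}\|^2\le\|\psi_i(J_i(t))\|^2/\Delta_i-1$. Hence, for every set $U$ of diameter at most $t$,
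\begin{equation}\label{local}
\sum_{i\in I_k,\ s_i\in U}\|\phi_{i,t}\|^2\le C(2^{-k}/t)^{2\gamma}.
\end{equation}
The sum of $(2^{-k}/t)^\gamma$ over dyadic $t>\rho2^{-k-2}$ is at most $C\rho^{-\gamma}$. This proves the first claim.

Next, let $T=\max\{t,2^{-\ell}\}\le1$, and note that $T/t\le2^{k-\ell}$. For $Q\in\mathcal Q_T$, take $\chi_Q$ as in (F3), equal to one within distance $2aT$ of $Q$. If $s_i\in Q$, then $\langle\phi_{i,t},f\rangle=\langle\phi_{i,t},\chi_Q\E f\rangle$, because the two functions agree at the inputs involved and both vanish on $\mathcal S^*$. Each $Q$ is covered by $C(T/t)^d$ sets of diameter $t$. The Cauchy-Schwarz inequality, \eqref{local}, (F3), and (F1) give
\begin{align*}
\sum_{i\in I_k}\langle\phi_{i,t},f\rangle^2&\le C(T/t)^d(2^{-k}/t)^{2\gamma}\sum_{Q\in\mathcal Q_T}\|\chi_Q\E f\|^2\\
&\le C2^{(k-\ell)d}(2^{-k}/t)^{2\gamma}\big(\|f\|^2+2^{2\ell\tau}\|f\|_{L_2(\Omega)}^2\big).
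\end{align*}
Taking square roots and summing over $t$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:spec}
\textbf{Eigenvalues of $\Ss$}

If $m_0$ is sufficiently large, then $\|G_k\|_\op\le C\sqrt n\,2^{-k\tau}$ for all $k$, and
\[
\lambda_j(\Ss)\le Cn(m+j/\beta)^{-2\tau/d}\le C(1+\lambda_{m+\lceil j/\beta\rceil}),\qquad j=1,\dots,n.
\]
If $\beta=1$ or $j\le2m$, then also $1+\lambda_j(\Ss)\ge c(1+\lambda_{m+j})$.
\end{lemma}

\begin{proof}
Let $I_\ell$ be nonempty, so that $\beta\le2n2^{-\ell d}$ by \eqref{count}. All functions $f\in\operatorname{span}\{e_j:j\in I_\ell\}$ vanish on $\mathcal S^*$ and on the inputs before $I_\ell$. These points have fill distance at most $a2^{-\ell}$. Lemma \ref{lem:zeros} gives $|\mathbf f|\le C\sqrt n\,2^{-\ell\tau}\|f\|$ and $\|f\|_{L_2(\Omega)}\le C2^{-\ell\tau}\|f\|$. With Lemma \ref{lem:level}, we obtain
\[
\|H_\ell\|_\op\le C\sqrt n\,2^{-\ell\tau},\qquad \|\Phi_{k\ell}\|_\op\le C\rho^{-\gamma}2^{(k-\ell)d/2}\quad(k\ge\ell),
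\]
with $C$ independent of $\rho$. Let $\theta=\max_k2^{k\tau}\|G_k\|_\op$, a maximum over finitely many nonempty levels. By \eqref{G}, $G_\ell=H_\ell-\sum_{k\ge\ell}G_k\Phi_{k\ell}$. Since $\tau-d/2=\nu>0$, this implies
\[
\theta\le C\sqrt n+C\rho^{-\gamma}\,\theta\sum_{l\ge0}2^{-l\nu}.
\]
We now fix $\rho$, and with it $m_0$, so large that the last term is at most $\theta/2$ and $\|\phi_i\|\le1$ for all $i$. Then $\theta\le C\sqrt n$, and \eqref{G} gives $GG^\T\preceq\Ss\preceq2GG^\T$.

Let $j\in I_\ell$. Fewer than $j$ columns of $G$ belong to levels below $\ell$. So the $j$-th singular value of $G$ is at most $\sum_{k\ge\ell}\|G_k\|_\op\le C\sqrt n\,h_j^\tau$. Together with \eqref{power}, this proves the upper bounds.

We turn to the lower bound. If $m+2j>c_1n/\beta$, then $\lambda_{m+j}\le C$ by \eqref{power}, and there is nothing to prove. Otherwise, let again $j\in I_\ell$. The hypothesis on $\beta$ and $j$ gives $2^{-\ell d}\asymp(m+2j)^{-1}$. By Lemma \ref{lem:eig}, there is a subspace of $\HH$ of dimension $m+2j$ on which
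\begin{equation}\label{lowf}
|\mathbf f|\ge c\sqrt n\,2^{-\ell\tau}\|f\| .
\end{equation}
Its elements that vanish on $\mathcal S^*\cup\{s_1,\dots,s_{j-1}\}$ form a space $\mathcal F$ of dimension at least $j$.

For $f\in\mathcal F$, put $z=\Delta^{-1/2}B\mathbf f$, so that $\mathbf f=Gz$ and $z_i=0$ for $i<j$. By \eqref{Bf}, Bessel's inequality, and Lemmas \ref{lem:zeros} and \ref{lem:level}, we have $|z_{I_k}|\le C2^{(k-\ell)d/2}\|f\|$ for $k\ge\ell$. Let $z'$ be obtained from $z$ by setting all levels above $\ell+M$ to zero. Then
\[
|G(z-z')|\le\sum_{k>\ell+M}\|G_k\|_\op|z_{I_k}|\le C2^{-M\nu}\sqrt n\,2^{-\ell\tau}\|f\| .
\]
By \eqref{lowf}, this is at most $|\mathbf f|/2$ for a large constant $M$. For this $M$, we have $|z'|\le C\|f\|$ and $|Gz'|\ge|\mathbf f|/2$. Hence the linear map $f\mapsto z'$ is injective on $\mathcal F$, and $|Gz'|\ge c\sqrt n\,2^{-\ell\tau}|z'|$ on its image. It follows that $\lambda_j(\Ss)\ge\lambda_j(GG^\T)\ge cn(m+2j)^{-2\tau/d}$, and \eqref{power} completes the proof.
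\end{proof}

\section{Convergence analysis of the preconditioned CG method}\label{app:cg}

The following treatment of outlying eigenvalues is classical \citep{al86}.

\begin{lemma}\label{lem:cg}
\textbf{CG error in the presence of outliers}

Let $0<\mu_-<\mu_+$ and $k\ge1$. Suppose that at most $l$ eigenvalues of $P^{-1}A$ are smaller than $\mu_-$ and at most $k/2$ are larger than $\mu_+$. Then
\[
\err_{l+k}\le2(\mu_1/\mu_n)^l\exp\big(-k\sqrt{\mu_-/\mu_+}\big).
\]
\end{lemma}

\begin{proof}
We have $\err_{l+k}\le\max_j|p(\mu_j)|$ for every polynomial $p$ of degree at most $l+k$ with $p(0)=1$. The Chebyshev polynomial of degree $\lceil k/2\rceil$ for $[\mu_-,\mu_+]$, normalized to equal one at zero, is bounded on this interval by $2\exp(-k\sqrt{\mu_-/\mu_+})$. Multiply it by $1-x/\mu$ for each eigenvalue $\mu$ outside the interval. The product vanishes at these eigenvalues. At the remaining ones, each factor has absolute value at most one if $\mu>\mu_+$, and at most $\mu_1/\mu_n$ if $\mu<\mu_-$.
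\end{proof}

Below we set $\vartheta=1+w\sigma_1^2$ and use $D_i\le R_{ii}\le\sigma_1^2$. We also use that, by \eqref{power}, changing $j$ by a bounded factor changes $1+\lambda_j$ only by a bounded factor.

\begin{proof}[Proof of Theorem \ref{thm:vifdu}]
(i) The numbers $\mu_j$ are the generalized eigenvalues of the pair
\[
\tilde A=\Id+\Sd^{1/2}W\Sd^{1/2},\qquad \tilde P=\Id+\Sd^{1/2}B^\T WB\Sd^{1/2}.
\]
Since $\tilde P\succeq\Id$ and $\Sl\preceq\Sigma$, Weyl's inequality and Lemma \ref{lem:spec} give
\[
\mu_j\le1+w\lambda_j(\Sd)\le1+w\lambda_{\lceil j/2\rceil}+w\lambda_{\lceil j/2\rceil}(\Ss)\le C(1+\lambda_{\lceil j/\beta\rceil}).
\]
The matrix $\tilde P-\Id$ has the same eigenvalues as
\begin{equation}\label{Ptilde}
W^{1/2}B\Sd B^\T W^{1/2}=WD+W^{1/2}B\Sl B^\T W^{1/2}.
\end{equation}
The last term has rank at most $m$. Therefore $x^\T\tilde Px\le\vartheta|x|^2$ on a subspace of codimension at most $m$. The min-max principle gives
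\begin{equation}\label{lowdu}
\mu_j\ge\lambda_{m+j}(\tilde A)/\vartheta\ge1/\vartheta,\qquad j\le n-m .
\end{equation}
For $x\in\R^n$, (F2) provides a function $f$ that vanishes on $\mathcal S^*$ and satisfies $\mathbf f=x$ and $\|f\|\le Cq^{-\nu}|x|$. By \eqref{Bf}, $|(Bx)_i|\le\sigma_1\|f\|$, and so $\|B\|_\op^2\le Cnq^{-2\nu}$. Since $\lambda_1\le n\sigma_1^2$, \eqref{Ptilde} yields $1/\mu_n\le\|\tilde P\|_\op\le Cn^2q^{-2\nu}$. We also have $\mu_1\le Cn$. Now apply Lemma \ref{lem:cg} with $l=m$, $\mu_-=1/\vartheta$, and $\mu_+=C(1+\lambda_{\lceil k/\beta\rceil})$.

(ii) We first show that
\begin{equation}\label{Bnorm}
\|B\|_\op^2\le C\log(2n/m),\qquad \|B^{-1}\|_\op^2\le Cn/m .
\end{equation}
Fix a nonempty level $\ell$. By \eqref{sep}, the inputs of level at most $\ell$ have distance at least $c2^{-\ell}$ from one another and from $\mathcal S^*$. Given $x\in\R^n$, (F2) provides a function $f$ that vanishes on $\mathcal S^*$, takes the values $x_i$ at these inputs, and satisfies
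\[
\|f\|+2^{\ell\tau}\|f\|_{L_2}\le C2^{\ell\nu}|x| .
\]
Let $i\in I_\ell$. If $x$ is the $i$-th unit vector, then $1=\Delta_i^{1/2}\langle e_i,f\rangle$, and so $\Delta_i^{1/2}\ge c2^{-\ell\nu}$. Lemma \ref{lem:zeros} gives the reverse bound $\Delta_i^{1/2}=e_i(s_i)\le C2^{-\ell\nu}$. For general $x$, we have $(Bx)_i=(B\mathbf f)_i$ because $B$ is lower triangular. Hence \eqref{Bf}, Bessel's inequality, and Lemma \ref{lem:level} with equal levels give $|(Bx)_{I_\ell}|\le C|x|$. Since $m<h_i^{-d}\le m+n$, at most $C\log(2n/m)$ levels are nonempty, and each of them has $2^{-\ell d}\le C/m$. This proves the first bound in \eqref{Bnorm}. The second follows from
\[
\|B^{-1}\|_\op=\|G\Delta^{-1/2}\|_\op\le C\sum_{\ell:\,I_\ell\ne\emptyset}\sqrt n\,2^{-\ell\tau}2^{\ell\nu}\le C\sqrt{n/m}.
\]
By \eqref{Bnorm}, $B^\T WB\preceq C'\log(2n/m)\,W$ and $W\preceq C'(n/m)\,B^\T WB$. Thus all $\mu_j$ lie between $c'/\log(2n/m)$ and $C'n/m$. Part (i) gives $\mu_j\le C(1+\lambda_j)$, and Lemma \ref{lem:cg} with $l=0$ gives the error bound. Finally, for $j\le n-m$, \eqref{lowdu}, $\Sd\succeq\Ss$, and Lemma \ref{lem:spec} give $\mu_j\ge(1+w_-\lambda_{m+j}(\Ss))/\vartheta\ge c'(1+\lambda_{m+j})$.
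\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fitc}]
(i) From $\diag(R)\preceq w\sigma_1^2W^{-1}$, we obtain $P\preceq\vartheta(\Sl+W^{-1})\preceq\vartheta A$. Moreover, $A\preceq P+\Ss$ and $P\succeq w^{-1}\Id$. Hence, under Assumption \ref{a1} alone,
\begin{equation}\label{fitcbasic}
1/\vartheta\le\mu_j\le1+w\lambda_j(\Ss).
\end{equation}
Lemma \ref{lem:spec} gives the eigenvalue bounds. Lemma \ref{lem:cg} with $l=0$, $\mu_-=1/\vartheta$, and $\mu_+=C(1+\lambda_{m+\lceil k/\beta\rceil})$ gives the error bound.

(ii) If $m+j>n$, then $\lambda_{m+j}=0$, and \eqref{fitcbasic} suffices. Otherwise, intersect $\ker\Sl$ with the span of the leading $m+j$ eigenvectors of $\Ss$. This space has dimension at least $j$, and its nonzero elements satisfy
\[
\frac{x^\T Ax}{x^\T Px}\ge\frac{x^\T W^{-1}x+\lambda_{m+j}(\Ss)|x|^2}{\vartheta\,x^\T W^{-1}x}\ge\frac{1+w_-\lambda_{m+j}(\Ss)}{\vartheta}.
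\]
If $\beta=1$ or $j\le m$, then Lemma \ref{lem:spec} bounds the right-hand side from below by $c'(1+\lambda_{2m+j})$, which has the same order as $1+\lambda_{m+j}$. The statement on the condition number follows from the case $j=1$, since $1/\vartheta\le\mu_n\le C$ by part (i) and \eqref{power}.
\end{proof}

\section{Proofs for general covariance functions and designs}\label{app:general}

\begin{proof}[Proof of Proposition \ref{prop:general}]
We may assume $k\le n$. Let $\theta_1\ge\dots\ge\theta_n>0$ be the eigenvalues of $R^{-1}\Ss$. Since $(BRB^\T)_{ii}=D_i$, we have $\sum_i1/\theta_i=\operatorname{tr}(D^{-1}BRB^\T)=n$. Hence
\[
\Gamma=\sum_i\big(\log\theta_i+1/\theta_i-1\big),
\]
which is twice the stated KL divergence. Each term is nonnegative and at least $\log\theta_i-1$. Therefore $\theta_j\le e^{1+\Gamma/j}$. On a subspace of codimension $j-1$, we have $x^\T\Ss x\le\theta_j\,x^\T Rx$. The min-max principle gives
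\[
\lambda_{2j-1}(\Ss)\le e^{1+\Gamma/j}\lambda_j(R).
\]
Take $j=\lceil k/4\rceil$, so that $2j-2\le k/2$. The claim follows from \eqref{fitcbasic} and Lemma \ref{lem:cg} with $l=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Place the origin at an interior point of $\Omega$ that is not an inducing point, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Fix $\delta>0$ so small that the ball of radius $2\delta$ around the origin lies in $\Omega\setminus\mathcal S^*$. Let $U$ be the ball of radius $\delta/10$ around $\delta\mathbf e_1$, and fix a set $X\subset U$ of $m_v-3$ points.

Since $\nu>2$, the process $b$ is twice continuously differentiable in mean square. The variables $b(s)$ for $s\in\mathcal S^*\cup X$, together with $b(0)$, $\partial_1b(0)$, and $\partial_1^2b(0)$, are linearly independent because the spectral density is positive. Let $\zeta\ne0$ be the residual of $\partial_1^2b(0)$ after regression on the others. The function $y\mapsto\operatorname{Cov}(b(y),\zeta)$ is continuous and not identically zero. It is real analytic outside a finite set, and the complement of this set is connected because $d\ge2$. So we can fix $y\in U\setminus X$ with $\operatorname{Cov}(b(y),\zeta)\ne0$.

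For small $\epsilon>0$, let $p_j=\epsilon(-\mathbf e_1+(j/m_v)\mathbf e_2)$ for $j=1,\dots,m_v$. Order the $n=2m_v+1$ inputs as
\[
X,\quad p_1,\dots,p_{m_v},\quad 6\epsilon\mathbf e_1,\quad 3\epsilon\mathbf e_1,\quad s_{n-1}=0,\quad s_n=y .
\]
The $m_v$ nearest earlier inputs of $0$ are the points $p_j$. Those of $y$ are $X\cup\{6\epsilon\mathbf e_1,3\epsilon\mathbf e_1,0\}$, since $y_1>|y_2|$.

Fix $\chi\in C_c^\infty$ with $\chi(0)=1$ that vanishes on $\mathcal S^*$. The function $f(x)=(x_1+\epsilon)\chi(x)$ has bounded norm and vanishes on $\mathcal S^*$ and at all $p_j$. Hence $D_{n-1}\ge f(0)^2/\|f\|^2\gtrsim\epsilon^2$.

The number $-B_{n,n-1}$ is the coefficient of $b(0)$ in the regression of $b(y)$ on the values at $\mathcal S^*$ and at the neighbors of $y$. Replace the last three regressors by
\[
b(0),\qquad \frac{b(3\epsilon\mathbf e_1)-b(0)}{3\epsilon},\qquad \frac{b(6\epsilon\mathbf e_1)-2b(3\epsilon\mathbf e_1)+b(0)}{9\epsilon^2}.
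\]
As $\epsilon\to0$, these converge in mean square to $b(0)$, $\partial_1b(0)$, and $\partial_1^2b(0)$. The regression coefficients therefore converge, and the last one tends to $\operatorname{Cov}(b(y),\zeta)/\Var\zeta\ne0$. It follows that $|B_{n,n-1}|\gtrsim\epsilon^{-2}$. Since $(B^{-1})_{n,n-1}=-B_{n,n-1}$, we obtain
\[
\Ss_{nn}\ge B_{n,n-1}^2D_{n-1}\gtrsim\epsilon^{-2}.
\]
The diagonal entries of $P$ all equal $\sigma_1^2+4$, and $A_{11}=P_{11}$. Hence $\mu_n\le1$, while $\mu_1\ge\Ss_{nn}/(\sigma_1^2+4)\to\infty$.
\end{proof}

\end{document}
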